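# Stencil-bounded arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix finitely many integer stencils on $\mathbb Z^d$, and ask for an integer array in which the weighted sum under each translate of each stencil lies between given bounds. Prefix-bounded matrices (PBMs), and in particular alternating sign matrices, belong to the stencils $1-x$, $1-y$ and $(1-x)(1-y)$, and can be handled by network flows. We determine the complexity of this problem for all families of stencils in all dimensions. After a natural normalization, it is NP-complete unless the family is one-dimensional, or every stencil has at most two terms, or the family is that of PBMs. In these three cases it is polynomially solvable.

We prove a corresponding dichotomy for the minimum cost problem. We also obtain a converse of Edmonds' recently confirmed conjecture on alternating sign matrices: in dimension at least two, the only families whose polytopes are integral for all integer bounds are those of potentials and of PBMs.

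## 1 Introduction

A square matrix with entries $0,\pm1$ is an **alternating sign matrix** (ASM) if the non-zero entries of each line alternate in sign, starting and ending with $+1$. Behrend and Knight [3] and Striker [18] described the convex hull of ASMs by bounds on prefix sums, and Edmonds conjectured that their system is totally dual integral (TDI). Borsik, Frank, Madarasi and Takács [4] proved this for **prefix-bounded matrices** (PBMs). These are integer matrices with arbitrary bounds on their entries and on the sums of their horizontal and vertical prefixes. They showed that PBMs correspond to feasible circulations, whereas two natural variants, with bounds on suffixes or on segments of a given length, are NP-complete. This leads to the following question.

*Which other systems of sliding linear constraints on an integer array are tractable, and which have integral polytopes?*

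To make the question precise, identify an array with the Laurent polynomial whose coefficients are its entries. Append a balancing row and column to a matrix $X$, so that all line sums become zero. Then $X=(1-x)(1-y)h$, where $h$ is the array of corner sums. The prefix sums of $X$ are the coefficients of $(1-y)h$ and $(1-x)h$. Thus a PBM is an integer array $h$ with bounds on the coefficients of $ph$ for the three members $p$ of
$$\mathcal F_{\rm PBM}:=\{\,1-x,\ 1-y,\ (1-x)(1-y)\,\}.$$

We allow an arbitrary finite family of Laurent polynomials, called stencils, in place of $\mathcal F_{\rm PBM}$. The model covers corner sums, prefixes in any lattice directions, segments of fixed length, windows of any shape, and finite differences of any order, in any dimension.

Two tractable classes are classical. One-dimensional families yield to dynamic programming, and stencils with at most two terms give two variables per inequality. Our main result, Theorem 5.1, shows that there is exactly one further case.

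*Apart from these two classes, $\mathcal F_{\rm PBM}$ is the only family for which the existence problem is not NP-complete, provided that $\mathrm P\ne\mathrm{NP}$.*

Theorem 5.2 settles the minimum cost problem in the same way. Theorem 5.3 needs no complexity assumption: in dimension at least two, only potentials and PBMs have integral polytopes for all bounds. Since a TDI system with integer bounds defines an integral polyhedron, the property conjectured by Edmonds singles out PBMs among all such systems other than potentials.

The closest earlier results concern particular constraints. They include line sums in three directions [6], three-dimensional tables [13], window constraints combined with line sums [1], and tilings by two bars [2]. Chrobak et al. [5] classified tile-packing tomography, where the tile is arbitrary and the data are row and column projections. Dichotomies in the style of Schaefer [17] do not apply here, since our constraints cannot be placed on arbitrary tuples of variables. The main difficulty is that, in general, no stencil bounds an individual entry, so one cannot simply erase the array outside a gadget.

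We overcome this with a notion of minors for stencil families, modelled on matroid minors. Laurent polynomials are a standard tool in discrete tomography [10]. Together with passing to sublattices, they are also used for translation-invariant linear equations over finite fields [9, 16]. The minimality argument in Lemma 4.3 is the one behind Graver bases [8].

Section 2 introduces minors. Section 3 classifies the planar families none of whose minors has a two-dimensional irreducible factor. Section 4 proves hardness for all other planar families. The main theorems are proved in Section 5, and Section 6 lists special cases.

### 1.1 Preliminaries

Let $R:=\mathbb Z[x_1^{\pm1},\dots,x_d^{\pm1}]$. An **array** is an element $h\in R$, and $h(v)$ denotes its coefficient at $x^v$. A **stencil** is a non-zero element of $R$, and a **family** is a finite non-empty list of stencils. A family is **planar** if $d=2$, in which case the variables are $x,y$.

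We write $p\sim q$ if $p=cx^vq$ for a non-zero rational $c$. This relation only shifts and rescales bounds, and we describe families up to it. A **monomial** has one term and a **binomial** has two. The **dimension** of a polynomial is that of its Newton polytope. The **width** of a polynomial in one variable is the difference of its extreme exponents. Divisibility is understood over $\mathbb Q$, and a family is **coprime** if its common divisors are monomials. A **sign change** replaces some variables by their negatives, that is, it multiplies the entries of all arrays by a fixed pattern of signs.

A family is **reduced** if

- each stencil has relatively prime coefficients,
- the family is coprime, and
- the differences of exponents occurring within its stencils generate $\mathbb Z^d$.

These are normalizations. If $g$ divides all stencils, then the bounds refer only to $gh$, which should be taken as the unknown. If the differences generate a proper subgroup, then the problem splits over its cosets.

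Fix a family $\mathcal F$. An instance of $\mathrm{Feas}(\mathcal F)$ consists of an integer $n$ in unary and arrays $l_p\le u_p$ $(p\in\mathcal F)$ with supports in $[-n,n]^d$ and entries in $[-n,n]$. We ask for an array $h$ with
$$l_p\le ph\le u_p\quad\text{for every }p\in\mathcal F. \tag{1.1}$$
In $\mathrm{Opt}(\mathcal F)$ we minimize a given linear function of $h$ subject to (1.1). A solution is the quotient of $ph$ by $p$. Hence it is supported in a box of side $O(n)$ and has polynomial size, so $\mathrm{Feas}(\mathcal F)$ is in NP.

We use the following known results.

- 3-SAT is NP-complete for formulas with a planar incidence graph [15].
- Maximum stable set is NP-hard in planar graphs of maximum degree three [7].
- Planar graphs of maximum degree three have orthogonal grid drawings computable in polynomial time [19].
- For integer variables with polynomially bounded ranges and at most two variables per inequality, feasibility is polynomially decidable [11]. If the two coefficients of each inequality have opposite signs, linear optimization is polynomial as well [12].

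## 2 Minors of stencil families

### 2.1 Closed pairs

Let $\Lambda$ be a subgroup of $\mathbb Z^d$. Group the terms of a polynomial according to the cosets of $\Lambda$, and shift each non-empty group into $\mathbb Z[\Lambda]$. The resulting polynomials are its **slices**.

For a non-zero array $b$, the pair $(b,\Lambda)$ is **closed** if every array $h$ satisfying
$$\operatorname{supp}(ph)\subseteq\operatorname{supp}(pb)+\Lambda\quad\text{for every }p\in\mathcal F$$
belongs to $b\,\mathbb Z[\Lambda]$. In this case the slices of the polynomials $pb$ $(p\in\mathcal F)$ form a family on $\Lambda$, called a **minor** of $\mathcal F$. A pair that is closed for a subfamily is also closed for $\mathcal F$.

**Lemma 2.1.** *Let $\mathcal F'$ be a minor of $\mathcal F$.*

**(A)** *The problems $\mathrm{Feas}(\mathcal F')$ and $\mathrm{Opt}(\mathcal F')$ reduce to $\mathrm{Feas}(\mathcal F)$ and $\mathrm{Opt}(\mathcal F)$, respectively.*

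**(B)** *If $\mathcal F$ is coprime, then so is $\mathcal F'$.*

*Proof.* (A) Require $ph$ to vanish on the cosets missed by $pb$. This forces $h=b\eta$ with $\eta\in\mathbb Z[\Lambda]$. On each remaining coset, $ph$ equals $\eta$ times the corresponding slice, so the given bounds can be copied. Costs transfer because $\eta=h/b$ depends linearly on $h$.

(B) Let $e\in\mathbb Z[\Lambda]$ have relatively prime coefficients and divide all slices. Then $e$ divides every $pb$, and hence $b$. The polynomial $p\cdot(b/e)$ occupies the same cosets as $pb$. Thus $b/e\in b\,\mathbb Z[\Lambda]$, so $e$ is a monomial. ∎

**Lemma 2.2.** *The pair $(1,\Lambda)$ is closed if* **(A)** *$\Lambda=H\cap\mathbb Z^d$ for a rational subspace $H$, or if* **(B)** *every stencil is supported in one coset of $\Lambda$.*

*Proof.* (A) Newton polytopes add under multiplication. Projecting along $H$ shows that the Newton polytope of a non-zero $h$ projects to the origin. (B) The part of $h$ outside $\Lambda$ has product zero with a stencil, so it is zero. ∎

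### 2.2 Row minors

Let $\mathcal F$ be planar and coprime, and put $K:=\mathbb Q(x)$. Shift each stencil to the form $q=\sum_{l=0}^{\deg q}q_l(x)y^l$ with $q_0\ne0$. It acts on sequences $s:\mathbb Z\to K$ by
$$(qs)(k):=\sum_l q_l\,s(k-l).$$
For $q\in\mathcal F$, the functional $s\mapsto(qs)(k)$ is a **test** with **window** $[k-\deg q,k]$.

For $p\in\mathcal F$ of positive degree, let $\operatorname{Sol}(p):=\{s:ps=0\}$. This space has dimension $\deg p$, and its annihilator in $K[y^{\pm1}]$ is generated by $p$. Each non-zero solution has infinitely many non-zero entries in both directions. By coprimality, no non-zero solution is killed by all tests.

A non-zero solution $s$ is **elementary** if the tests vanishing on it cut out the line $Ks$. Every subspace of $\operatorname{Sol}(p)$ cut out by tests, including $\operatorname{Sol}(p)$ itself, is spanned by elementary solutions. To see this, extend a basis of the defining tests to a basis of the dual space consisting of tests, and take the dual basis.

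A non-zero sequence $s$ is **rigid** if the following holds for all sufficiently small $i$ and large $j$: the tests that vanish on $s$ and have windows in $[i,j-1]$ determine $s(i),\dots,s(j-1)$ up to a common factor. Elementary solutions are rigid.

**Lemma 2.3.** *Let $s$ be rigid, let $p\in\mathcal F$ have positive degree, and suppose that $(ps)(j)=0$ for all large $j$. For all sufficiently small $i$ and large $j$, there is a planar minor in variables $x,Y$ whose stencils have degree at most one in $Y$. Up to a common factor $\kappa\in K$, it contains the non-zero ones among*
$$p_0\bigl(s(i)-s(j)Y\bigr)\quad\text{and}\quad\text{the values on $s$ of the tests with windows in }[i,j-1].$$

We call this a **row minor**.

*Proof.* Let $N:=j-i$, $Y:=y^N$, $\Lambda:=\mathbb Z\times N\mathbb Z$ and $b:=\kappa\sum_{k=i}^{j-1}s(k)y^k$. Choose $\kappa$ so that the $\kappa s(k)$ are relatively prime elements of $\mathbb Z[x^{\pm1}]$.

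If a test $(qs)(k)$ has its window in $[i,j-1]$, then its value, times $\kappa$, is the whole slice of $qb$ on the rows congruent to $k$ modulo $N$. Suppose that $h$ satisfies the condition in the definition of a closed pair. Then each block of rows $[i,j-1]+rN$ satisfies the vanishing tests. By rigidity, the block is a $K$-multiple of the shifted $b$. By the choice of $\kappa$, the multiplier lies in $\mathbb Z[x^{\pm1}]$. Hence $(b,\Lambda)$ is closed.

Each $qb$ lies in at most $2N$ consecutive rows, so its slices have degree at most one. Finally, rows $i$ and $j$ of $pb$ are $\kappa p_0s(i)$ and $-\kappa p_0s(j)$. ∎

The next lemma lets us compare two stencils by switching from one recurrence to the other.

**Lemma 2.4.** *Let $p,q\in\mathcal F$ have positive degree, with $p/q\notin K$. There are non-zero $\alpha,\beta_1,\beta_2,c\in K$ and two row minors that contain, each up to its common factor,*
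$$\{\,p_0(\alpha-\beta_1Y),\ p_0c\,\}\quad\text{and}\quad\{\,p_0(\alpha-\beta_2Y),\ q_0c\,\}.$$

*Proof.* Put $(r,r'):=(q,p)$ if $\deg q\ge\deg p$, and $(r,r'):=(p,q)$ otherwise. Since $r$ does not divide $r'$ over $K$, some elementary $s\in\operatorname{Sol}(r)$ has $r's\neq0$.

Call $k$ *usable* if $(r's)(k)\ne0$ and the $\deg r'$ entries preceding $s(k)$ are not all zero. There are arbitrarily large usable indices. Indeed, let $k_1<k_2$ be consecutive indices at which $r's$ is non-zero. If $k_1$ is not usable, then $s(k_1)\neq0$. The reversible recurrence $r'$ holds strictly between $k_1$ and $k_2$, so $k_2$ is usable.

For a large usable $k$, put $c:=(r's)(k)/r'_0$, and define a sequence $s^k$ as follows. It agrees with $s$ before $k$, its $k$-th entry is $s(k)-c$, and afterwards it follows the recurrence $p$. Then
$$(r's^k)(k)=0\quad\text{and}\quad(rs^k)(k)=-r_0c.$$
Every altered entry is determined from its predecessors by a vanishing test, so $s^k$ is rigid.

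The tail of $s^k$ is non-zero. If $r'=p$, this follows directly from usability. If $r'=q$, then $\deg q<\deg p$, so the $\deg p$ entries ending at $k$ include a non-zero one.

Take a second usable index $k'>k$. A row minor of $s^k$ contains $r_0c$, and a row minor of $s^{k'}$ contains $(r's)(k)=r'_0c$. Use the same $i$ for both, with $\alpha:=s(i)\ne0$, and choose each $j$ at a non-zero entry of the tail. ∎

## 3 Tame families

A coprime planar family is **wild** if some sequence of planar minors, possibly empty, leads to a family in which a stencil has a two-dimensional irreducible factor. Otherwise it is **tame**. Planar minors and coprime subfamilies of a tame family are tame.

We repeatedly use the following observation.

> If $g_0(x)+g_1(x)y$ belongs to a tame family and $g_0,g_1\ne0$, then $g_0\sim g_1$. $\qquad(3.1)$

Indeed, otherwise its quotient by $\gcd(g_0,g_1)$ is irreducible and two-dimensional.

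**Lemma 3.1.** *If a tame family contains two non-parallel one-dimensional stencils, then both are binomials.*

*Proof.* Pass to the subfamily of these two stencils. By Lemma 2.2(B), we may take them to be $f(x)$ and $g(y)$. The elementary solutions of $g$ can be chosen rational, so a row minor contains $f$ and some $\beta-Y$ with $\beta\in\mathbb Q\setminus\{0\}$. Hence we may assume that $g=\beta-y$.

Write $f=\sum_{k=0}^{N-1}f_kx^k$ with $f_0\ne0$. Let $b\sim(\beta^N-y^N)/(\beta-y)$ have relatively prime integer coefficients and support $\{0\}\times[0,N-1]$. Let $\Lambda$ be generated by $(1,1)$ and $(0,N)$.

If $(\beta-y)h$ is supported on $\Lambda$, then each of its columns is a monomial times a polynomial in $y^N$ that vanishes at $y=\beta$. Thus $h\in b\,\mathbb Z[\Lambda]$, and the pair is closed. One slice of $fb$ consists of the points $(0,N-1)$ and $(k,k-1)$, where $k\ge1$ and $f_k\neq0$. In the variables $X=xy$ and $Y=y^N$, it has the form $cY+\sum_{k\ge1}c_kX^k$. By (3.1), the last sum has one term. So $f$ is a binomial, and so is $g$ by symmetry. ∎

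**Lemma 3.2.** *Suppose that a tame family contains $p=e(x)(\beta-y)$, where $e$ is not a monomial and $\beta\in\mathbb Q\setminus\{0\}$. Then every stencil is divisible by $e$ or by $\beta-y$.*

*Proof.* Substitute $x=ty$ and work over $K=\mathbb Q(t)$. Then $\operatorname{Sol}(p)=S_1\oplus S_2$. The line $S_1$ consists of the sequences $c\beta^{-j}$. The members of $S_2$ are the sequences $t^j\sigma(j)$, where $\sigma$ satisfies the recurrence with the rational coefficients of $e$.

Suppose that an elementary solution $s(j)=c\beta^{-j}+t^j\sigma(j)$ has $c\ne0$ and $\sigma\ne0$. The values of $\sigma$ lie in a finite-dimensional $\mathbb Q$-space. After scaling, we may therefore assume that $c$ and all $\sigma(j)$ are Laurent polynomials with exponents in a fixed interval. Then $s(j)$ has width $j-O(1)$ for infinitely many positive $j$. However, Lemma 2.3 and (3.1) give $s(j)\sim s(i)$ for a fixed $i$ and all large $j$ with $s(j)\ne0$. This contradiction shows that each elementary solution lies in $S_1$ or in $S_2$.

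Let $q$ be a stencil not divisible by $\beta-y$. No test $(qs)(k)$ vanishes on $S_1$. The kernel of such a test is a hyperplane spanned by elementary solutions, so it equals $S_2$. Thus $q$ annihilates $S_2$, and $e$ divides $q$. ∎

**Lemma 3.3.** *Let all stencils of a tame family have degree at most one in $y$. Suppose that one of them is $e(x)+g(x)y$, where $g\neq0$ and $e$ has at least two terms. Then every stencil $f$ of degree zero satisfies $f\sim e$.*

*Proof.* By (3.1) and a shear $y\mapsto x^ky$, the given stencil is $eB$ with $B=\beta-y$. By coprimality and Lemma 3.2, the family contains some $e_2(x)B$ with $e\nmid e_2$.

Every stencil of degree one has the form $e_1(x)B_1$ with $B_1=\beta_1-x^ky$. We claim that $B_1\sim B$. Otherwise Lemma 3.2 gives $e\mid e_1$. Applied to $e_1B_1$ after a shear, the same lemma says that $e_2B$ is divisible by $e_1$ or by $B_1$, which is false. Hence every stencil is a polynomial in $x$ multiplied by $1$ or by $B$.

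Lemma 3.2 also gives $e\mid f$. Suppose that $f\not\sim e$. Interchange the roles of $x$ and $y$, and apply Lemma 2.4 to $p=eB$ and $q=f$. Now every test is proportional to a functional with rational coefficients. So the sequences in the proof of that lemma, and the common factors, can be chosen rational. The second minor therefore contains both $B(y)(\alpha-\beta_2X)$ and a non-zero constant. This contradicts Lemma 3.2. ∎

In a tame family, all irreducible factors of a stencil $q$ are one-dimensional. For a direction $a$, let $q_{[a]}$ be the product of the factors parallel to $a$, and let $q^{[a]}:=q/q_{[a]}$.

**Lemma 3.4.** *Let $p$ be a two-dimensional stencil of a tame family, and let $a$ be the direction of one of its factors. Then every stencil $q$ satisfies $q_{[a]}\sim p_{[a]}$ or $q^{[a]}\sim p^{[a]}$.*

*Proof.* Choose a basis in which $a$ is horizontal. Then $q_0\sim q_{[a]}$, and $p_0\sim p_{[a]}$ is not a monomial. The coefficient $\kappa p_0s(i)$ in a row minor is a multiple of $p_0$. So Lemma 3.3 applies whenever $s(i),s(j)\ne0$.

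If $\deg q=0$, take a row minor of an elementary solution of $p$ with $s(i),s(j)\neq0$. It contains $\kappa qs(i)$, so Lemma 3.3 gives $q\sim p_0$.

If $\deg q>0$ and $q^{[a]}\not\sim p^{[a]}$, apply Lemma 3.3 to the two minors of Lemma 2.4. It shows that both $p_0c$ and $q_0c$ are monomial multiples of $p_0\alpha$. Hence $q_0\sim p_0$. ∎

**Theorem 3.5.** *Every tame family has one of the following forms.*

1. *All stencils are supported on parallel lines.*
2. *All stencils have at most two terms.*
3. *The family is $\{A,B,AB\}$ for two non-parallel binomials $A,B$.*

*Proof.* If no stencil is two-dimensional, Lemma 3.1 gives form 1 or 2.

Otherwise, let $p$ have factors in distinct directions $a$ and $a'$. By coprimality there are stencils $q,r$ with $q_{[a]}\not\sim p_{[a]}$ and $r_{[a']}\not\sim p_{[a']}$. Lemma 3.4 gives $q^{[a]}\sim p^{[a]}$ and $r^{[a']}\sim p^{[a']}$. Consequently $q$ and $r$ differ both in their $a$-parts and in their $a'$-parts.

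If $q$ were two-dimensional, this would contradict Lemma 3.4 applied to $q$ and $a'$. So $q$ is one-dimensional. It follows that $q\sim B:=p_{[a']}$ and $p\sim AB$, where $A:=p_{[a]}$. Symmetrically, $r\sim A$.

This holds for every choice of $q$ and $r$. Any other stencil therefore has $a$-part $A$ and $a'$-part $B$. It is two-dimensional, so by the same argument it has no further factors. Finally, $A$ and $B$ are binomials by Lemma 3.1. ∎

## 4 Wild families

### 4.1 Boolean boards

Let $\mathcal F$ be planar and let $\Lambda$ have rank two. We call $(b,\Lambda)$ a **board** if the following holds. For every finite $\Omega\subset\Lambda$ and $\varepsilon:\Omega\to\{\pm1\}$, one can construct in polynomial time bounds of absolute value $O(1)$ whose solutions are exactly the arrays $b\eta$ with
$$\eta(v)\in\{0,\varepsilon(v)\}\ \text{ for }v\in\Omega,\qquad\eta(v)=0\ \text{ otherwise}.$$
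The cells of $\Omega$ are **live**. Stencils not needed for this purpose receive bounds that all these arrays satisfy. Afterwards we may tighten the bounds on $P\eta$ for any slice $P$ of a polynomial $pb$.

**Lemma 4.1.** *Suppose that $\mathcal F$ has a board. Suppose also that, after a choice of basis $\mathbf e_1,\mathbf e_2$ of $\Lambda$ and a sign change, there are slices $P_1,P_2,P_3$, not necessarily distinct, with non-negative coefficients and*
$$\{0,\mathbf e_k\}\subseteq\operatorname{supp}P_k\subseteq\{0,\mathbf e_1,\mathbf e_2\}\quad(k=1,2),\qquad\{\mathbf e_1,\mathbf e_2\}\subseteq\operatorname{supp}P_3\subseteq\{0,1\}^2.$$
*Then $\mathrm{Opt}(\mathcal F)$ is NP-hard. If $0\in\operatorname{supp}P_3$, then $\mathrm{Feas}(\mathcal F)$ is NP-hard.*

*Proof.* Choose $\varepsilon$ according to the sign change, so that live cells take the values $0$ and $1$. After reversing both axes, we can bound, for each $v$ and $k$, a form with positive coefficients on $v+\operatorname{supp}P_k$.

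Two live cells form a **link** if they are the only live cells read by such a form. Bounding the form between its two coefficients on these cells forces exactly one of them to be $1$.

Take an orthogonal drawing of a planar graph of maximum degree three. Refine the grid by a constant factor and reroute locally, so that:

- each vertex of degree three has the shape $\top$ or $\bot$, whichever we prescribe;
- each edge has a corner with arms to the left and downwards;
- vertices, corners and unrelated parts of the drawing are well separated.

Make the grid points of the drawing live. Consecutive points form a link through $P_1$ or $P_2$, except at a point whose arms go both to the right and upwards. At each corner of this kind, delete the corner point. Its two neighbours then form a link through $P_3$. At a corner with arms to the left and downwards, the same deletion is optional, and it changes the number of links by one. Thus each edge can transmit either equality or negation, as we wish.

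Given a planar 3-SAT formula, repeat literals so that each clause has three, and replace each variable by a tree of maximum degree three. Use $\top$ in these trees and $\bot$ for the clauses. At a clause vertex $v$, arrange that $v$, $v+\mathbf e_1$ and $v+\mathbf e_2$ carry the three literals. If $0\in\operatorname{supp}P_3$, the form of $P_3$ at $v$ reads exactly these live cells. Bound it from below by the least of their coefficients. This expresses the clause.

For the stable set problem, use only $\top$. On each edge, drop the lower bound of the first link, and let the rest of the edge transmit equality. Then at most one end of the edge is $1$. Maximize the sum of the vertex cells. ∎

**Remark 4.1.** Giving every live cell the value $1/2$ satisfies all bounds of these reductions. The bounds of the board hold by convexity, and the links and clauses hold by inspection. •

### 4.2 Constructing a board

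**Lemma 4.2.** *Let $\sigma:\mathbb Z\to\mathbb Q[x^{\pm1}]$ be a sequence whose annihilator in $K[y^{\pm1}]$ is generated by a non-zero multiple of a two-dimensional irreducible polynomial $\pi$. Then the number of terms of $\sigma(j)$ is unbounded as $j\to+\infty$.*

*Proof.* Suppose that it is bounded. Applying the cofactor of $\pi$, cleared of denominators, we may assume that $\sigma\ne0$ and $\pi\sigma=0$. Then $\sigma(j)=\sum_kc_kz_k^j$, where the $1/z_k$ are the roots of $\pi$ in a finite extension $L$ of $K$.

Choose $T$ so that the $z_k^T$ generate a torsion-free group, and fix a translation-invariant total order on this group. Some subsequence $\tau(j):=\sigma(j_0+Tj)$ is non-zero. Write it as an exponential sum with distinct bases, and let $c\,\omega^j$ be its non-zero term with the largest base.

Extend the derivation $\theta:=x\,d/dx$ to $L$, and put
$$H_n(\varphi):=\det\bigl(\theta^{\mu+\nu}\varphi\bigr)_{0\le\mu,\nu<n}.$$
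This determinant vanishes if $\varphi$ is a Laurent polynomial with fewer than $n$ terms. So, for some $n$, we have $H_n(\tau(j))=0$ for all large $j$. The left-hand side is an exponential polynomial in $j$, and its part with base $\omega^n$ is $H_n(c\omega^j)$. Hence $H_n(c\omega^j)=0$ identically in $j$.

Write $H_k(c\omega^j)=Q_k(j)\,\omega^{kj}$ with $Q_k\in L[j]$, so that $Q_0=1$ and $Q_1=c$. The Desnanot–Jacobi identity gives $H_{k+1}H_{k-1}=H_k\,\theta^2H_k-(\theta H_k)^2$. That is,
$$Q_{k+1}Q_{k-1}=Q_k\,\theta^2Q_k-(\theta Q_k)^2+kj\psi Q_k^2,\qquad\text{where }\psi:=\theta(\theta\omega/\omega).$$
If $\psi\ne0$ and $Q_k\neq0$, the last term has larger degree in $j$ than the others. By induction no $Q_k$ would vanish. Therefore $\psi=0$, and $\theta\omega/\omega$ is constant.

The Puiseux expansion of $\omega$ now has a single term. So a root of $\pi$ is a constant times a rational power of $x$. Then $\pi$ divides a polynomial in a single monomial, and it is one-dimensional, a contradiction. ∎

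A set of integers is **$\ell$-separated** if any two of its elements differ by at least $\ell$.

**Lemma 4.3.** *Let $E$ be a set of non-zero elements of $\mathbb Z[x^{\pm1}]$. Suppose that, for every non-zero $g$, the number of terms of $eg$ $(e\in E)$ is unbounded. Then there are a finite set $E_0\subseteq E$, a non-zero $b\in\mathbb Z[x^{\pm1}]$ and an integer $\ell$ with the following property. For every finite $\ell$-separated set $\Omega$ and all signs $\varepsilon_v$, one can construct bounds of absolute value $O(1)$ on the polynomials $eh$ $(e\in E_0)$ whose solutions are exactly*
$$h=b\sum_{v\in\Omega}\eta_vx^v,\qquad\eta_v\in\{0,\varepsilon_v\}.$$

*Proof.* Let $f$ be the greatest common divisor of $E$, taken with relatively prime integer coefficients. Replace $E$ by $E/f$, which preserves the hypothesis. The new unknown $u=fh$ ranges over the multiples of $f$.

For a divisor $w$ of $f$, call a non-zero multiple $g\in\mathbb Z[x^{\pm1}]$ of $w$ **$w$-good** if the conclusion holds with $g$ in place of $b$ when the unknown $u$ ranges over the integer multiples of $w$. It suffices to find an $f$-good $g$, since we can then take $b:=g/f$.

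**Step 1.** Let $w$ be the product of the non-cyclotomic irreducible factors of $f$, with multiplicities. Choose a finite coprime set $E_0\subseteq E$, and put $\|u\|:=\sum_{e\in E_0}\|eu\|_1$. Let $g$ minimize $\|g\|$ among the non-zero integer multiples of $w$. Require each coefficient of $eu$ to lie between $0$ and the corresponding coefficient of $eg\sum_v\varepsilon_vx^v$. For large $\ell$, all the intended solutions satisfy these bounds.

Conversely, let $u$ satisfy them. A Bézout identity for $E_0$ shows that $u$ is supported within a bounded distance of $\Omega$. For large $\ell$, it follows that $u=\sum_v\varepsilon_vx^vu_v$, where each coefficient of $eu_v$ lies between $0$ and that of $eg$. The $u_v$ thus belong to a fixed finite set.

We claim that $w$ divides each $u_v$ when $\ell$ is large. Let $\lambda\neq0$ be a root of $w$. By Kronecker's theorem, $|\lambda|\ne1$ for some absolute value of $\mathbb Q(\lambda)$. Consider the equation $\sum_v\varepsilon_v\lambda^vu_v(\lambda)=0$. If any term were non-zero, the one with the largest $|\lambda|^v$ would outweigh all the others, because $\Omega$ is $\ell$-separated. Hence $u_v(\lambda)=0$ for all $v$. Divide by the minimal polynomial of $\lambda$ and repeat to obtain the claim.

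Now $\|u_v\|+\|g-u_v\|=\|g\|$, so minimality gives $u_v\in\{0,g\}$. Thus $g$ is $w$-good.

**Step 2.** Let $g$ be $w$-good with separation $\ell$, and let $\Phi$ be cyclotomic with $w\Phi\mid f$. We construct a $w\Phi$-good polynomial. Repeating this step completes the proof.

Choose $T\ge2$ with $\Phi\mid x^T-1$, and choose $e\in E$ such that $eg$ has more than $2\ell$ terms. After a shift, $eg$ has extreme terms $c_0$ and $c_2x^D$, and a further term $c_1x^{D_1}$ with $D_1\ge\ell$ and $D_2:=D-D_1\ge\ell$.

Give steps of lengths $D$, $D_1$ and $D_2$ the signs of $-c_0c_2$, $-c_0c_1$ and $-c_1c_2$, respectively. The product of these three signs is $-1$. Consider the sequence of steps
$$D,\ D_1,\ D,\ D_2,\ \underbrace{D,\dots,D}_{2T-3}.$$
Its total length is $2TD$, and the product of its signs is $-1$. Starting at $0$ with sign $+$, perform this sequence twice and omit the final point. The signed sum $\gamma$ of the monomials at the visited points is divisible by $1-x^{2TD}$, and hence by $\Phi$.

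Place widely separated signed copies of $\gamma$ at the prescribed positions, and apply the bounds for $g$ to the resulting $\ell$-separated signed set. Let $v<v'$ be consecutive points of one copy. Some coefficient of $eu$ equals $c\eta_v+c'\eta_{v'}$, where $c,c'$ are the two coefficients that define the sign of this step. It reads no other point: its window has length $D$, it ends at $v$ or $v'$, and the steps next to a short step have length $D$.

The numbers $c\varepsilon_v$ and $c'\varepsilon_{v'}$ have opposite signs. Bounding the coefficient between $0$ and their sum therefore forces $\eta_v$ and $\eta_{v'}$ to be both zero or both non-zero. So each copy is switched on or off as a whole, and $g\gamma$ is $w$-good. Being a multiple of $w\Phi$, it is also $w\Phi$-good. ∎

**Theorem 4.4.** *If $\mathcal F$ is wild, then $\mathrm{Feas}(\mathcal F)$ is NP-hard.*

*Proof.* By Lemma 2.1, we may assume that some $p\in\mathcal F$ has a two-dimensional irreducible factor $\pi$. Choose a basis in which the Newton polygon of $p$ has no horizontal edge. Then the extreme coefficients of $p$ with respect to $y$ are monomials.

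The elementary solutions span $\operatorname{Sol}(p)$, so one of them, say $s$, has an annihilator divisible by $\pi$. Any $\deg p$ consecutive entries of $s$ generate all the others over $\mathbb Q[x^{\pm1}]$. We may therefore scale $s$ so that its entries are Laurent polynomials without a common factor. Then $\kappa$ in Lemma 2.3 can be taken rational.

Let $E$ be the set of non-zero test values of $s$, cleared of denominators. Some $q\in\mathcal F$ is not divisible by $\pi$. For every non-zero $g(x)$, the annihilator of $g\cdot qs$ is then divisible by $\pi$. By Lemma 4.2, the set $E$ satisfies the hypothesis of Lemma 4.3. Take $E_0$, $b$ and $\ell$ from that lemma.

Choose a small $i$ with $s(i)\ne0$. By Lemma 4.2, there is an arbitrarily large $j$ for which the width of $s(j)$ exceeds both $\ell$ and the width of $s(i)$. We obtain a row minor $\mathcal G$ that contains $E_0$ and $s(i)-s(j)Y$. Write
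$$b\cdot\bigl(s(i)-s(j)Y\bigr)=g_0(x)+g_1(x)Y.$$
Let $k$ be an exponent of $g_0$, and let $k'$ and $k'+D$ be the extreme exponents of $g_1$. Then $D\geq\ell$, and $D$ exceeds the width of $g_0$.

Let $\Lambda$ be generated by $(D,0)$ and $(k'-k,1)$. Its rows are $\ell$-separated, so Lemma 4.3, applied row by row, shows that $(b,\Lambda)$ is a board for $\mathcal G$. The slice of $g_0+g_1Y$ through $(k,0)$ has exactly three terms, at $(k,0)$, $(k',1)$ and $(k'+D,1)$. These points form an affine basis of $\Lambda$, and a sign change gives the three coefficients the same sign. Apply Lemma 4.1 with this slice as $P_1=P_2=P_3$. ∎

**Corollary 4.5.** *For a coprime planar family $\mathcal F$, the problem $\mathrm{Feas}(\mathcal F)$ is NP-hard unless $\mathcal F$ has form 1 or 2 of Theorem 3.5, or form 3 with $A\sim1\pm x^a$ and $B\sim1\pm x^{a'}$.*

*Proof.* By Theorems 3.5 and 4.4, only form 3 remains to be considered. After Lemma 2.2(B), a change of basis and a sign change, we have $A=\alpha_0+\alpha_1x$ and $B=\beta_0+\beta_1y$ with positive coefficients and $\alpha_0>\alpha_1$.

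We show that $(1,\mathbb Z^2)$ is a board. Let $I_v$ be the set of intended values of the cell $v$. Bound $(Ah)(v)$ between the minimum and the maximum of $\alpha_0I_v+\alpha_1I_{v-\mathbf e_1}$. If $h(v-\mathbf e_1)\in I_{v-\mathbf e_1}$, then $h(v)$ is within $\alpha_1/\alpha_0<1$ of the convex hull of $I_v$. Being an integer, it lies in $I_v$. Induction along each row proves that we have a board. Apply Lemma 4.1 to $A$, $B$ and $AB$. ∎

## 5 Stencil-bounded arrays

We say that $\mathcal F$ is **the PBM family** if $d=2$ and $\mathcal F$ becomes $\mathcal F_{\rm PBM}$, up to $\sim$, after a change of basis and a sign change.

### 5.1 The existence problem

**Theorem 5.1.** *Let $\mathcal F$ be a reduced family on $\mathbb Z^d$. The problem $\mathrm{Feas}(\mathcal F)$ is solvable in polynomial time in each of the following cases.*

**(A)** *$d=1$.*

**(B)** *Every stencil has at most two terms.*

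**(C)** *$\mathcal F$ is the PBM family.*

*In all other cases it is NP-complete, even if the absolute values of all bounds are at most a constant depending only on $\mathcal F$.*

*Proof.* In case (A), a Bézout identity gives $|h(v)|=O(n)$. Dynamic programming over a bounded number of consecutive entries then solves both the existence and the minimum cost problem.

In case (B), a monomial stencil bounds $h$ directly. A binomial can be written as $\alpha+\beta x^a$ with $|\alpha|\ge|\beta|$, which gives $|h(v)|\le|h(v-a)|+n$. Hence $|h(v)|=O(n^2)$, and [11] applies.

In case (C), the substitution $X=(1-x)(1-y)h$ gives a PBM problem with zero line sums. Its existence and minimum cost versions are circulation problems [4].

For $d=2$, hardness in the remaining cases is Corollary 4.5. Now let $d\ge3$, and suppose that some stencil has at least three terms. For a rational plane $H$, let $\mathcal F_H$ be the minor of Lemma 2.2(A). We may assume that each $\mathcal F_H$ is one of the exceptions in Corollary 4.5. In particular, if $\mathcal F_H$ has a two-dimensional member, it equals $\{A,B,AB\}$ for binomials with coefficients $\pm1$.

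*Every stencil has dimension at most two.* Otherwise, project its other exponents from a vertex of its Newton polytope onto a hyperplane. The images are not collinear. By the Sylvester–Gallai theorem, some line contains exactly two of them. So there is a plane in which the exponents lie on exactly two rays from the vertex. The corresponding slice has a triangular Newton polygon, whereas that of $AB$ is a parallelogram.

*Some stencil has dimension two.* Otherwise, a stencil with at least three terms and a stencil not parallel to it span a plane $H$ for which $\mathcal F_H$ is not an exception.

Let $AB\in\mathcal F$ be two-dimensional with plane $H$, and let $r\in\mathcal F$ not be parallel to $H$. Then $r$ has at least two slices along $H$, each equivalent to $A$, $B$ or $AB$. Since $r$ has dimension at most two, they are all equivalent to $A$ or all equivalent to $B$. Thus $r$ is two-dimensional, so it is a product of two binomials. We conclude that
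$$r\sim AC\ \text{ or }\ r\sim BC\quad\text{for a binomial $C$ not parallel to $H$.} \tag{5.1}$$

As $\mathcal F$ is reduced, such an $r$ exists, say $AC\in\mathcal F$. Since $B\in\mathcal F_H$, some stencil $r'$ has a slice equivalent to $B$. It is not divisible by $A$, and it is not parallel to the plane of $AC$. Applying (5.1) to $AC$ shows that $C\mid r'$. Applying it to $AB$ then gives $r'\sim BC$.

So $\mathcal F$ contains $AB$, $AC$ and $BC$. Apply Lemma 2.2(B) to this subfamily and change signs. We reach a coprime minor on $\mathbb Z^3$ that contains these three stencils with $A=1-x$, $B=1-y$ and $C=1-z$.

Call $i+j+k$ the level of $(i,j,k)$. Let $\Lambda$ be level zero and $b:=1+x+x^2$. We claim that $(b,\Lambda)$ is closed. For $\xi:=(1-x)h$, the defining condition says that $(1-y)\xi$ and $(1-z)\xi$ vanish outside the levels $0,1,3,4$. Therefore $\xi$ is constant along infinite paths covering the levels at most $-1$, the levels at least $4$, and the pair of levels $1,2$. Having finite support, $\xi$ is supported on levels $0$ and $3$. Its sum along each $x$-line is zero, so $h\in b\,\mathbb Z[\Lambda]$.

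The part of $BCb$ on level one is $x-y-z$, which is irreducible and two-dimensional. So this minor is wild, and Theorem 4.4 applies.

All reductions use bounds of absolute value $O(1)$. ∎

### 5.2 The minimum cost problem

A family is **monotone** if, after a sign change, each stencil is a monomial or a binomial with coefficients of opposite signs.

**Theorem 5.2.** *Let $\mathcal F$ be reduced. The problem $\mathrm{Opt}(\mathcal F)$ is solvable in polynomial time if $d=1$, or $\mathcal F$ is monotone, or $\mathcal F$ is the PBM family. In all other cases it is NP-hard.*

*Proof.* The algorithms are those in the previous proof, with [12] for monotone families. It remains to treat non-monotone families with $d\ge2$ whose stencils have at most two terms.

For each binomial $\alpha+\beta x^a$, join every $v$ to $v+a$ by an edge with the sign of $-\alpha\beta$. This graph on $\mathbb Z^d$ is connected. It has a closed walk of negative sign, since otherwise the signs of walks from the origin would define a sign change making $\mathcal F$ monotone.

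Take binomials $A,B$ with independent offsets $a,a'$, and put $L:=\mathbb Za+\mathbb Za'$. Let $\chi:L\to\{\pm1\}$ be the homomorphism given by the signs of their edges. Call a walk *wrong* if its displacement $c$ lies in $L$ and its sign is not $\chi(c)$.

Take a shortest wrong walk, starting at $0$. Its vertices other than the last lie in distinct cosets of $L$. Otherwise it would split into two shorter walks with displacements in $L$, one of them wrong. If its displacement is zero, insert an $A$-edge after its first step. We obtain a wrong path between distinct points of $L$, with inner vertices outside $L$ and at most two of them in each coset.

Tile $L$ by large $N\times N$ blocks. Interchanging $a$ and $a'$ if necessary, translate the path so that it joins two blocks adjacent in direction $a$. Let $b$ have relatively prime entries, supported on the first block and on the inner vertices of the path. Choose them to satisfy the equations of all $A$- and $B$-edges in that block and of all edges of the path except the last.

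The pair $(b,NL)$ is closed. In each other coset of $L$, the cells outside $\operatorname{supp}b+NL$ form an infinite connected graph of $A$- and $B$-edges, on which $h$ must vanish. On each translate of $\operatorname{supp}b$, the equations determine $h$ up to a factor. The minor contains a vertical binomial with offset $(0,1)$ and two horizontal binomials with offset $(1,0)$ and opposite edge signs.

Take one more minor. Let $b$ be supported on $\{0,1\}^2$, and let it satisfy there the equations of the vertical binomial and of one horizontal binomial. Let $\Lambda$ have the basis $\mathbf e_1=(2,1)$, $\mathbf e_2=(2,-1)$. The translates of $\{0,1\}^2$ tile the plane, so the pair is closed.

The other horizontal binomial gives a monomial inside the block, so this minor has a board. The minor also contains binomials of both edge signs with offsets $\mathbf e_1$ and $\mathbf e_2$, and a binomial with offset $\mathbf e_1-\mathbf e_2$. After a sign change, Lemma 4.1 applies. ∎

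### 5.3 Integral polytopes

**Theorem 5.3.** *Let $\mathcal F$ be reduced and $d\ge2$. The following are equivalent.*

**(A)** *For all integer bounds, the finitely supported real solutions of (1.1) form an integral polytope, possibly empty.*

**(B)** *Either $\mathcal F$ is the PBM family, or after a sign change every stencil is equivalent to $1$ or to some $1-x^a$.*

*Proof.* Suppose that (B) holds. The polytope of PBMs is integral [4], and the map $h\mapsto(1-x)(1-y)h$ preserves integrality in both directions. In the other case, the system consists of bounds on potentials and their differences, so it is totally unimodular.

Suppose that (A) holds. Require each coefficient of $ph$ to lie between $0$ and that of $p$, for every $p$. Comparing Newton polytopes, we see that the real solutions are the constant polynomials $h=t$ with $0\le t\le1$. If a stencil had a coefficient $c$ with $|c|\ge2$, tightening one bound would create the vertex $t=1/|c|$. Hence all coefficients are $\pm1$.

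If (B) fails, then $\mathcal F$ is in the hard case of Theorem 5.2, and one of the two reductions of Lemma 4.1 is available in a minor. Real solutions lift through minors by $\eta\mapsto b\eta$. By Remark 4.1, an unsatisfiable formula gives a non-empty polytope without integer points. In the other reduction, the stable set problem of a triangle has a real solution of value $3/2$, while its integer optimum is $1$. Both contradict (A). ∎

## 6 Special classes of stencil-bounded arrays

Theorem 5.1 shows that the class of PBMs is maximal.

**Corollary 6.1.** *If a stencil not equivalent to any member of $\mathcal F_{\rm PBM}$ is added to that family, the existence problem becomes NP-complete. This applies, for example, to bounds on the corner sums of a PBM, or on the sums of two adjacent entries in its rows.* ∎

Families containing the stencil $1$ describe arrays with entry bounds.

**Corollary 6.2.** **(A)** *Let $W\subset\mathbb Z^d$ be a fixed finite non-empty set. The existence problem for integer arrays with bounds on the entries and on the sums over the translates of $W$ is polynomial if $W$ is collinear, and NP-complete otherwise.*

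**(B)** *Fix positive integers $k,l$. The existence problem for integer matrices with bounds on the entries, on the horizontal segments of length $k$ and on the vertical segments of length $l$ is polynomial if $\min\{k,l\}=1$ or $k=l=2$, and NP-complete otherwise.* ∎

**Remark 6.1.** The rhombus expressions of a hive are the stencils $(1-x)(1-y)$, $(1-x)(1-xy)$ and $(1-y)(1-xy)$. For the usual hive inequalities with integer border, real feasibility implies integer feasibility [14]. By Theorem 5.1, the problem with arbitrary two-sided bounds on the rhombi is NP-complete. •

**Remark 6.2.** Our bounds may vary with the position, as they do for PBMs. The theorems therefore do not address models with uniform bounds, such as the segment-bounded matrices of [4]. The algorithms for one-dimensional families and for binomials with general coefficients use the unary encoding of the bounds, whereas the families of Theorem 5.3 remain tractable with binary encoding. •
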